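# Efficient dynamic filtering of bounded volatility without knowing the innovation density

Claude

*Autonomous unpublished manuscript*

Volatility filters are usually fed a transformation of the returns, and the best transformation depends on the unknown law of the innovations. We show that this law need not be known. Assume that the log-volatility lies in a known bounded interval and that the innovations are i.i.d. with a regular density, such as a normal or Student density. Take any $N$ volatility models, with arbitrary latent dynamics and arbitrary feedback from past returns. We construct one filter whose expected cumulative squared error for the log-volatility over $T$ periods is at most $1+\eta$ times that of the best filter knowing both the model and the density, plus $C\log(NT)$. Here $\eta>0$ is arbitrary, and $C$ depends only on $\eta$, the density and the interval. The same holds for minimax errors over arbitrary classes of paths. The order $\log T$ cannot be reduced, and the result fails for general bounded densities. For exogenous volatility with few abrupt moves, the optimal error depends on the density, to first order, only through its Fisher information. As an application, we find the exact minimax filtering constant on bounded Sobolev balls of any positive smoothness, and attain it without knowing the smoothness, the radius or the density.

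## 1. Introduction

Let $R_t=\sigma_t\varepsilon_t$ be the returns of an asset. Dynamic filtering aims at estimating $\sigma_t$ from $R_1,\dots,R_{t-1}$. Cheng, Fan and Spokoiny [5] applied moving averages, exponential smoothing and autoregressions to $|R_t|^\gamma$. They showed that minimizing the prediction error selects nearly the best filter, in sample, from a finite family. The power $\gamma$ is fixed beforehand, as in [14] and [20]. Squared returns are efficient for normal innovations, but they can be very poor under heavy tails.

This suggests a more demanding benchmark: the best of *all* filters, designed by someone who knows the innovation density and the mechanism generating the volatility. Can it be reached without knowing the density, and how large is its error?

Existing answers concern particular structures. For a known density, Nelson and Foster [21] found that the best ARCH-type recursion in a diffusion limit is driven by the score; see also [1] and [12]. For an unknown density, the theory of adaptive estimation [2, 25] has been extended to ARCH and GARCH parameters [7, 18] and to local estimation of smooth regression functions [19]. Yang [27] combines arbitrary regression procedures over a list of error densities, with bounds that preserve rates of convergence.

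Our main result, Theorem 1, needs no structure in the volatility model. For bounded log-volatility and i.i.d. innovations with a regular density, it gives

$$
\text{error of the adaptive filter}\ \le\ (1+\eta)\times\text{error of the ideal filter}+C\log (NT),
$$

uniformly over all lists of $N$ models. No stationarity, smoothness of paths, Markov property or filter stability is assumed. Hence adaptation is free to first order whenever the ideal cumulative error grows faster than $\log(NT)$.

Substituting an estimated density into the ideal filter does not readily give such a result. A general nonlinear filter may amplify a small error in the density, and learning the density accurately may cost more than the filtering itself. We instead coarsen the returns so that their law involves finitely many unknown numbers. An information inequality then shows that coarsening costs only a small *fraction* of the ideal error.

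Theorem 2 identifies the ideal error for exogenous volatility with few abrupt moves. To first order, it is the error for Gaussian noise whose variance is the inverse Fisher information. Le Cam equivalence gives Gaussian approximations for smoothness above $1/2$ [13], and such equivalence can fail at $1/2$ [3]. Our conclusion concerns filtering errors only, but it has no smoothness threshold. This is relevant because log-volatility appears to have smoothness near $0.1$ [10]. Theorem 3 is the resulting filtering counterpart of the sharp bounds of Pinsker [23] and Efromovich [9].

Several tools are borrowed. Smoothing an unknown density before using its likelihood is classical [25], as are partial likelihood [6] and the chain rule for cumulative risk [28]. The link between Gaussian filtering and mutual information is due to Duncan [8], with a minimax version in [22]. Weak-signal expansions of information appear in [24], and a related universality result for matrix estimation in [17]. Our comparison of noise laws follows the "more capable" ordering of channels [16].

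Section 2 formulates the problem. Section 3 constructs the filter, proves the oracle inequality and shows its limits. Section 4 evaluates the ideal error. The results are theoretical, and no claim is made about computational cost.

## 2. Problems of volatility filtering

We observe

$$
R_t=e^{f_t}\varepsilon_t,\qquad t=1,\dots,T,\quad T\ge2, \tag{1}
$$

where $f_t=\log\sigma_t\in[-B,B]$ for a known $B>0$. The innovations are i.i.d. with density $g$. Their scale is fixed by the first of the conditions

$$
E\log|\varepsilon_t|=0,\qquad v:=E\log^2|\varepsilon_t|<\infty. \tag{2}
$$

No moment of $\varepsilon_t$ itself is required. Put $Y_t=\log|R_t|$.

Identify a nonzero number $x$ with $(\operatorname{sign}x,\log|x|)\in\mathcal X=\{-1,1\}\times\mathbb R$. Shifts and derivatives on $\mathcal X$ act on the second coordinate. Then (1) reads $X_t=\xi_t+f_t$, where $X_t$ and $\xi_t$ correspond to $R_t$ and $\varepsilon_t$. Let $q$ be the density of $\xi_t$, and write $q^h=q(\cdot-h)$. With $D$ denoting Kullback–Leibler divergence, put

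$$
K(h)=D(q^h\|q),\qquad I=\int_{q>0}\frac{(q')^2}{q}.
$$

Thus $I$ is the Fisher information of $g$ for log-scale.

We call $g$ **regular** if (2) holds, $q$ is absolutely continuous, $I<\infty$, and $K$ is finite and continuous with $K(h)/h^2\to I/2$ as $h\to0$.

A **filter** $\hat f$ is a sequence of functions $\hat f_t(R_1,\dots,R_{t-1})$. We take its values in $[-B,B]$, since clipping reduces the error. The volatility may be described in either of two ways.

A **model** $\mathcal M$ consists of a latent variable $\omega$ with a given law $\Pi$, independent of the innovations, and measurable functions $F_t$ with

$$
f_t=F_t(\omega,R_1,\dots,R_{t-1})\in[-B,B].
$$

The variable $\omega$ may contain parameters and entire latent processes. The model is **exogenous** if the $F_t$ do not depend on the returns. The filtering error is

$$
L_g(\hat f,\mathcal M)=\sum_{t=1}^T E(f_t-\hat f_t)^2 .
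$$

A fixed path $f$ is a special model, with error $L_g(\hat f,f)$.

A **class** is a nonempty set $\Theta\subset[-B,B]^T$ of paths, with error $L_g(\hat f,\Theta)=\sup_{f\in\Theta}L_g(\hat f,f)$.

In both cases the **ideal error** is

$$
L_g^*(\mathcal M)=\inf_{\hat f}L_g(\hat f,\mathcal M),
$$

where the infimum runs over all filters, including those that depend on $g$. For a model it is attained by $E[f_t\mid R_1,\dots,R_{t-1}]$.

**Example 1** (*Regular densities*) If $g(x)\propto\exp(-c|x|^a)$ with $a>0$, then $K(h)=(e^{ah}-1)/a-h$ and $I=a$. This covers normal and Laplace innovations. For a Student density with $\nu>0$ degrees of freedom, the first three derivatives of $\log q$ are bounded and $I=2\nu/(\nu+3)$. After rescaling, all these densities are regular.

**Example 2** (*Power transformations*) Under constant volatility, an average of $m$ values of $|R_t|^\gamma$ estimates the log-volatility with asymptotic variance $v_\gamma/m$, where

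$$
v_\gamma=\frac{\operatorname{Var}|\varepsilon_t|^\gamma}{(\gamma E|\varepsilon_t|^\gamma)^2}.
$$

For normal innovations, $v_2=1/I=0.5$ and $v_{1/2}\approx0.72$. For Student innovations with five degrees of freedom, $v_2=2$, $v_{1/2}\approx0.89$ and $1/I=0.8$. The benchmark $L_g^*$ is at least as demanding as the best joint choice of transformation and smoother.

**Example 3** (*Feedback*) Let $\omega$ contain the randomly drifting coefficients of a GARCH recursion, or the latent shocks of a stochastic volatility process with leverage. With log-volatility clipped to $[-B,B]$, both are models in our sense, because past innovations are functions of $\omega$ and past returns.

**Example 4** (*Structural changes and rough paths*) Regime switching among finitely many levels is an exogenous model. So is clipped fractional Brownian motion. Bounded Hölder and Sobolev balls are classes.

Models and classes are linked by the minimax identity. For bounded $r$,

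$$
\inf_{\hat f}\sup_{f\in\Theta}\{L_g(\hat f,f)-r(f)\}
=\sup_\Pi\inf_{\hat f}\int\{L_g(\hat f,f)-r(f)\}\,\Pi(df), \tag{3}
$$

where $\Pi$ ranges over finitely supported laws on $\Theta$. For finite $\Theta$ this is the minimax theorem, since the error is convex in $\hat f$. In general, continuity of translation in $L_1$ makes the functions $f\mapsto L_g(\hat f,f)$ uniformly equicontinuous. It therefore suffices to cut $\Theta$ into finitely many small cells and keep in each a point where $r$ is nearly minimal. The same argument applies to shifts of a density on a circle.

## 3. Adaptation to the innovation density

### 3.1. Construction of the filter

Let $\mathcal M_1,\dots,\mathcal M_N$ be models or classes. The construction has three steps.

*Coarsening.* For $n\ge1$, let $\mathcal X_n=\{-1,1\}\times(\mathbb R/2n\mathbb Z)$, representing the circle by $[-n,n)$. Let $U_t$ be independent variables whose density is a Fejér kernel on this circle, of degree $d_n$ so large that $EU_t^2\le1/n$. With probability $1-n^{-3}$ put

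$$
V_t=X_t+U_t \pmod{2n},
$$

and otherwise draw $V_t$ uniformly from $\mathcal X_n$. All auxiliary draws are mutually independent and independent of $\omega$ and the innovations.

Given $\omega$ and the past, $V_t$ has density $q_n^{f_t}$, where $q_n$ is the density of a coarsened innovation. Let $\mathcal P_n$ be the set of densities on $\mathcal X_n$ that are at least $1/(4n^4)$ and are trigonometric polynomials of degree at most $d_n$ for each sign. Then $q_n\in\mathcal P_n$, whatever $g$ is. In effect, only finitely many imaginary powers $|\varepsilon_t|^{i\pi j/n}$ now matter.

The set $\mathcal P_n$ is bounded and finite-dimensional. It therefore has a subset $\mathcal P_{n,T}$ of size at most $T^{c_n}$, with $c_n$ depending only on $n$, such that for every $g$ some $p\in\mathcal P_{n,T}$ satisfies

$$
|p/q_n-1|\le T^{-2}. \tag{4}
$$

*Candidates.* Fix $n$ and $p\in\mathcal P_n$. For a model, abbreviate $F_t(\omega',R_1,\dots,R_{t-1})$ to $F_t(\omega')$ and define

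$$
\Pi_t(d\omega')\propto\prod_{s\le t}p\big(V_s-F_s(\omega')\big)\,\Pi(d\omega'),
\qquad
Q_t=\int p^{F_t(\omega')}\,\Pi_{t-1}(d\omega').
$$

The exact returns drive the dynamics, while the coarsened returns supply the likelihood. Under feedback, $\Pi_t$ is thus based on a partial likelihood and need not be a posterior distribution.

On $\mathcal X_n$ let $\phi(\pm1,y)=(n/\pi)\sin(\pi y/n)$, and put $m_p(a)=\int\phi\,p^a$. The candidate $\tilde f_t$ is the smallest solution in $[-B,B]$ of

$$
m_p(\tilde f_t)=\int\phi\,Q_t. \tag{5}
$$

A solution exists by the intermediate value theorem.

For a class $\Theta$, consider instead independent observations $V_t$ with densities $p^{f_t}$. The candidate is any filter based on these observations whose maximal error over $\Theta$ is within $1$ of the minimax value.

*Combination.* Index the candidates by $j=(i,n,p)$, where $i\le N$, $n\ge1$ and $p\in\mathcal P_{n,T}$. Give them the weights $w_j=2^{-n}/(N|\mathcal P_{n,T}|)$.

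For $u>0$, put $A=u+4B^2$, $\kappa=1/(4A)$ and $H(x)=1+x+x^2/2$. Starting from $W_{j,0}=w_j$, define

$$
\begin{aligned}
\hat f_t&=\frac{\sum_jW_{j,t-1}\tilde f_{j,t}}{\sum_jW_{j,t-1}},
\qquad d_{j,t}=\tilde f_{j,t}-\hat f_t,\\
W_{j,t}&=W_{j,t-1}\Big\{H\big(\kappa d_{j,t}(Y_t-\hat f_t)\big)-\tfrac12\kappa^2A\,d_{j,t}^2\Big\}.
\end{aligned} \tag{6}
$$

This is a variant of second-order aggregation [26], using Catoni's function [4] to handle heavy tails.

Since $v$ is unknown, run (6) for each integer $1\le u\le u_T=\lceil\sqrt{\log T}\rceil$. Combine the resulting filters by (6) once more, with equal weights and $u=u_T$. Finally, average over the auxiliary draws. The result is the **adaptive filter**. It depends only on $T$, $B$ and the list $\mathcal M_1,\dots,\mathcal M_N$.

### 3.2. Properties of the adaptive filter

We first bound the cost of combination.

**Lemma 1** *Apply (6) to countably many, possibly randomized, filters with positive weights summing to one. If (2) holds and $u\ge v$, then for every model $\mathcal M$ and every $j$,*

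$$
L_g(\hat f,\mathcal M)\le L_g(\tilde f_j,\mathcal M)+8(u+4B^2)\log(1/w_j).
$$

**Proof.** Condition on $\omega$, the auxiliary draws and the past returns. Write $e=f_t-\hat f_t$, $d=d_{j,t}$, $x=\kappa d(Y_t-\hat f_t)$ and $z=\kappa^2Ad^2\le1/16$. Then $Ex=\kappa de$ and $Ex^2\le z$.

Since $H\ge1/2$, the multiplier in (6) satisfies $H(x)-z/2\ge(1-z)H(x)>0$. Its conditional mean is at most $1+\kappa de$. As $\sum_jW_{j,t-1}d_{j,t}=0$, the total weight is a supermartingale. Jensen's inequality gives $E\log W_{j,T}\le0$.

From $H(x)H(-x)\ge1$ we get $\log H(x)\ge x-x^2/2$. Also $\log(1-z)\ge-3z/2$. The logarithm of the multiplier thus has conditional mean at least

$$
\kappa de-2z=\frac\kappa2\{e^2-(e-d)^2\}.
$$

Summing over $t$ proves the claim. ∎

Write $\mathrm{MI}$ for mutual information. For a law $\mu$ on $[-B,B]$, let $\theta\sim\mu$ be independent of $\xi\sim q$, and put

$$
J_q(\mu)=\mathrm{MI}(\theta;\xi+\theta).
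$$

Define $J_{q_n}$ in the same way. We shall use the variational formula

$$
D(P\|Q)=\sup_\chi\Big\{\int\chi\,dP-\int(e^\chi-1)\,dQ\Big\} \tag{7}
$$

over bounded measurable $\chi$. On $\mathcal X$, continuous compactly supported $\chi$ suffice. For smooth compactly supported $\psi$, integration by parts gives $E(2\psi'-\psi^2)(\xi)=I-E(\psi+q'/q)^2(\xi)$. These functions are dense in $L_2(q)$, so

$$
\sup_\psi E(2\psi'-\psi^2)(\xi)=I. \tag{8}
$$

The next lemma measures the information lost by coarsening against the variance of the signal, however small that variance is.

**Lemma 2** *Let $g$ be regular and $\tau>0$. For all sufficiently large $n$, every law $\mu$ on $[-B,B]$ satisfies*

$$
J_q(\mu)-J_{q_n}(\mu)\le\tau\operatorname{Var}\mu.
$$

**Proof.** Let $K_n(h)=D(q_n^h\|q_n)$ and $\bar\theta=E\theta$. We have

$$
J_q(\mu)=EK(\theta-\bar\theta)-D(q*\mu\,\|\,q^{\bar\theta}), \tag{9}
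$$

and likewise for $q_n$. Coarsening cannot increase the last divergence. Therefore

$$
J_q(\mu)-J_{q_n}(\mu)\le E(K-K_n)(\theta-\bar\theta).
$$

It remains to show that $K(h)-K_n(h)\le\tau h^2$ for $|h|\le2B$ and large $n$.

Choose $\psi$ attaining (8) to within $\tau/2$. For large $n$ we may regard it as a smooth function on $\mathcal X_n$. Taking $\chi=h\psi$ in (7) and expanding gives

$$
K_n(h)\ge\frac{h^2}{2}\int(2\psi'-\psi^2)\,q_n-C|h|^3,
$$

where $C$ depends only on $\psi$ and $B$. Since $q_n$ converges weakly to $q$, the integral exceeds $I-\tau$ for large $n$. As $K(h)\sim Ih^2/2$, the required bound holds for $|h|\le h_0$, with $h_0>0$ independent of $n$.

If $h_n\to h$, then $q_n^{h_n}$ converges weakly to $q^h$. Formula (7) gives $\liminf K_n(h_n)\ge K(h)$, and the same is true along subsequences. By compactness and the continuity of $K$, we obtain $\sup_{|h|\le2B}(K-K_n)(h)\to0$. This covers $h_0\le|h|\le2B$. ∎

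We now pass from one observation to the whole series.

**Lemma 3** *Let $g$ be regular and $\eta>0$. There are $n$ and $C$, depending only on $g,B,\eta$, with the following property. For every $T$, every model or class $\mathcal M$, and every $p\in\mathcal P_n$ satisfying (4), the corresponding candidate obeys*

$$
L_g(\tilde f,\mathcal M)\le(1+\eta)L_g^*(\mathcal M)+C.
$$

**Proof.** Put $M=3(B^2+v+1)+1$ and $m=m_{q_n}$. Since $|(n/\pi)\sin(\pi y/n)|\le\min(|y|,n)$, we have

$$
\int\phi^2q_n^a\le M\qquad\text{for all }n\text{ and }|a|\le B.
$$

Moreover,

$$
m'(a)=(1-n^{-3})\,E\cos\{\pi(a+\log|\varepsilon_1|+U_1)/n\},
$$

which tends to $1$ uniformly on $[-B,B]$. Given $\tau\in(0,1/2)$, choose $n$ so that Lemma 2 applies and $1-\tau\le m'\le1$ on $[-B,B]$.

First let $\mathcal M$ be a model. Denote by $\mu_t$ the conditional law of $f_t$ given the past returns. Conditioning also on $V_1,\dots,V_{t-1}$ does not change this law. We have

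$$
L^*:=L_g^*(\mathcal M)=\sum_tE\operatorname{Var}\mu_t.
$$

The definition of $Q_t$ yields

$$
\frac{d\Pi_T}{d\Pi}(\omega)=\prod_{t=1}^T\frac{p(V_t-f_t)}{Q_t(V_t)}.
$$

For each data sequence, the left side is a probability density with respect to $\Pi$, and its logarithm is bounded. Use this logarithm as $\chi$ in (7), comparing the joint law of $\omega$ and the data with the product of their laws. This gives

$$
\sum_tE\log\frac{p(V_t-f_t)}{Q_t(V_t)}
\le\mathrm{MI}(\omega;R,V)=\mathrm{MI}(\omega;R)=\sum_tEJ_q(\mu_t). \tag{10}
$$

The first equality holds because $V$ is a randomization of $R$. The second is the chain rule: given the past returns, $R_t$ depends on $\omega$ only through $f_t$. Neither step requires exogeneity.

Let $P_t=q_n*\mu_t$ be the true predictive density of $V_t$. The $t$-th term on the left of (10) equals

$$
EJ_{q_n}(\mu_t)+ED(P_t\|Q_t)-D(q_n\|p).
$$

By (4), $TD(q_n\|p)\le1$. Lemma 2 now gives the key estimate

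$$
\sum_tED(P_t\|Q_t)\le\tau L^*+1. \tag{11}
$$

Next, $\int\phi^2P_t\le M$ and $\int\phi^2Q_t\le2M$. By the Cauchy–Schwarz inequality,

$$
\Big(\int\phi\,(P_t-Q_t)\Big)^2
\le\int\phi^2\big(\sqrt{P_t}+\sqrt{Q_t}\big)^2\int\big(\sqrt{P_t}-\sqrt{Q_t}\big)^2
\le6M\,D(P_t\|Q_t).
$$

Given the past, $m(f_t)$ has mean $\int\phi P_t$ and variance at most $\operatorname{Var}\mu_t$. Hence (11) implies

$$
\sum_tE\Big(m(f_t)-\int\phi\,Q_t\Big)^2\le(1+6M\tau)L^*+6M.
$$

By (4) and (5), $|m(\tilde f_t)-\int\phi Q_t|\le\sqrt M\,T^{-2}$. Since $m'\ge1-\tau$, Minkowski's inequality gives

$$
(1-\tau)\sqrt{L_g(\tilde f,\mathcal M)}\le\sqrt{(1+6M\tau)L^*+6M}+\sqrt M.
$$

The constant $M$ does not depend on $\tau$. Taking $\tau$ small proves the lemma for models.

Now let $\mathcal M=\Theta$ be a class. A finitely supported prior on $\Theta$ is an exogenous model with ideal error at most $L_g^*(\Theta)$. Its candidate, with $p=q_n$, depends only on the coarsened observations. By the case just proved and (3), the minimax error based on independent $V_t\sim q_n^{f_t}$ is at most $(1+\eta)L_g^*(\Theta)+C$.

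Replacing $q_n$ by $p$ changes the joint law of these observations by $O(1/T)$ in total variation. The total loss is at most $4B^2T$, so every error changes by $O(B^2)$. The candidate for $p$ therefore satisfies the same bound with a larger constant. ∎

**Theorem 1** *Let $\hat f$ be the adaptive filter built from any $N$ models or classes with log-volatility in $[-B,B]$. For every regular $g$ and every $\eta>0$,*

$$
L_g(\hat f,\mathcal M_i)\le(1+\eta)L_g^*(\mathcal M_i)+C\log(NT),\qquad i=1,\dots,N.
$$

*The constant $C$ depends only on $g$, $B$ and $\eta$.*

**Proof.** If $v>u_T$, then $T\le e^{v^2}$ and the trivial bound $4B^2T$ suffices. Otherwise take $n$ from Lemma 3 and $p\in\mathcal P_{n,T}$ satisfying (4). The candidate $j=(i,n,p)$ has

$$
\log(1/w_j)\le\log N+n\log2+c_n\log T.
$$

Apply Lemma 1 with $u=\lceil v\rceil$, path by path in the case of a class. The second combination adds at most $8(u_T+4B^2)\log u_T=O(\log T)$. By Jensen's inequality, averaging over the auxiliary draws does not increase the error. ∎

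The filter does not depend on $\eta$. Thus, for fixed $g$ and $B$, the ratio of its error to the ideal error tends to one whenever $L_g^*(\mathcal M_i)/\log(NT)\to\infty$. The list may change with $T$. For a model, the excess error is the expected squared distance between $\hat f$ and the ideal filter, so the two sequences of forecasts are themselves close.

### 3.3. Limits of adaptation

The logarithmic remainder cannot be reduced, even with a larger leading constant.

**Proposition 1** *Let $\mathcal M$ be the model $f_t\equiv\omega$, where $\omega$ has density $\cos^2(\pi\omega/2)$ on $[-1,1]$. For every $c>0$ and every sequence of filters, one for each $T$, some regular $g$ satisfies*

$$
\limsup_{T\to\infty}\frac{L_g(\hat f,\mathcal M)-cL_g^*(\mathcal M)}{\log T}>0.
$$

**Proof.** Let $g_a$ be symmetric, with $\varepsilon_t^2$ gamma distributed with shape $a$ and scaled according to (2). It is regular, with $K(h)=a(e^{2h}-1-2h)$ and $I=4a$. If $a$ is known, half the logarithm of the mean of $t$ squared returns estimates $\omega$, after centering, with variance asymptotic to $1/(4at)$. Hence

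$$
L_{g_a}^*(\mathcal M)\le(1+o(1))\frac{\log T}{4a}.
$$

Suppose that the proposition fails. Then for every sufficiently small $a$, the inequality $L_{g_a}(\hat f,\mathcal M)\le(\log T)/(6a^2)$ holds for all large $T$. The error is continuous in $a$ for each $T$. By Baire's theorem, the inequality holds throughout some interval of values of $a$, for all $T$ beyond a common threshold.

Give $a$ a smooth prior, independent of $\omega$, concentrated near an interior point $a_0$ of this interval. The pair $(\omega,a)$ parametrizes the full gamma family for $R_t^2$, and its information matrix depends continuously on $a$ alone. In this exponential family, $\omega=EY_t$ is a mean-value parameter. The first diagonal entry of the inverse information matrix is therefore $\operatorname{Var}Y_t=\frac14\sum_{l\ge0}(a+l)^{-2}\ge1/(4a^2)$.

The van Trees inequality [11] bounds the Bayes squared error for $\omega$ from $t$ observations below by the first diagonal entry of $(t\bar{\mathcal I}+\mathcal I_0)^{-1}$. Here $\bar{\mathcal I}$ is the averaged information matrix and $\mathcal I_0$ is that of the prior. For a sufficiently concentrated prior and large $t$, this entry exceeds $1/(5a_0^2t)$. Summing over $t$ gives a contradiction. ∎

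Some smoothness of $g$ is also needed. Without it, knowing the density can reduce an almost linear error to a bounded one.

**Proposition 2** *There are horizons $T_k\to\infty$ and exogenous models $\mathcal M_k$, with $B=2$, having the following property. For every sequence of filters there is a bounded density $g$ satisfying (2) such that*

$$
L_g^*(\mathcal M_k)=O(1),\qquad
\limsup_k\frac{L_g(\hat f,\mathcal M_k)}{T_k/\log^2T_k}>0.
$$

**Proof.** Let $T_k=\lceil\exp(4^k)\rceil$ and $\delta_0=1$. Choose negative powers of two with $\delta_k\le\delta_{k-1}T_k^{-3}$. Divide $[0,1]$ into cells of length $2\delta_k$. Let $r_k$ equal $1$ on one half of each cell and $-1$ on the other, the order being decided by independent fair coins. Take symmetric innovations for which $\log|\varepsilon_t|$ has density

$$
\rho(y)=\frac12\Big\{1+\sum_{k\ge1}2^{-k}r_k(|y|)\Big\},\qquad |y|\le1.
$$

For $T=T_k$, divide time into blocks of length $b=\lceil C_04^k\log T\rceil=O(\log^2T)$. On block $i$ put $f_t=a_i+\delta_ka_{i+1}$, where $a_1=0$ and $a_2,a_3,\dots$ are independent fair bits.

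The probabilities of the two halves of a level-$k$ cell differ by $2^{-k}\delta_k$. Thus $\rho$ and its shift by $\delta_k$ are at total variation distance at least $2^{-k-2}$. For large $C_0$, Hoeffding's inequality shows that someone knowing $\rho$ and $a_i$ can recover $a_{i+1}$ from block $i$ with error probability at most $T^{-2}$. Decoding the blocks in turn gives $L_g^*=O(1)$.

Now fix the coins of levels below $k$ and average over the others. Let $\rho_k$ be the density containing only those lower levels. When the absolute values of the $T$ log-innovations lie in distinct level-$k$ cells, their averaged joint density equals the product of the $\rho_k$. The two laws therefore differ by $O(T^2\delta_k)$ in total variation. Since $\rho_k$ has $O(1/\delta_{k-1})$ bounded jumps, deleting the shifts $\delta_ka_{i+1}$ changes the joint law of bits and returns by a further $O(T\delta_k/\delta_{k-1})$. Both quantities tend to zero.

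After these changes, $a_i$ is independent of the returns preceding block $i$. Let $Z_k$ be the filter's mean squared error at the first time of a block, averaged over blocks $i\ge2$. This is a bounded function of the coins, and we have shown that $EZ_k\ge1/4-o(1)$. By the reverse Fatou lemma, some choice of coins gives $\limsup Z_k\ge1/4$. There are at least $T/b-1$ such blocks, which proves the claim. ∎

## 4. Applications to the ideal filtering error

### 4.1. Connections with Gaussian filtering

For a path $f$, define its number of abrupt moves by

$$
k(f)=\#\{t\ge2:\ |f_t-f_{t-1}|>(\log T)^{-2}\}.
$$

Paths sampled at the points $t/T$ from a fixed Hölder ball of any positive exponent have $k(f)=0$ for large $T$. For an exogenous model, put

$$
G(s)=\mathrm{MI}(f;\,f+s^{-1/2}\zeta),
$$

where $\zeta$ is an independent standard normal vector. The function $G$ is concave, with $G(0+)=0$ [15].

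**Lemma 4** *Let $g$ be regular and $\tau>0$. There are $\delta,C>0$, depending only on $g,B,\tau$, such that for every law $\mu$ on $[-B,B]$ and every $c\in[-B,B]$,*

$$
|2J_q(\mu)-I\operatorname{Var}\mu|\le\tau\operatorname{Var}\mu+C\mu\{\theta:|\theta-c|>\delta\}.
$$

**Proof.** Let $\theta\sim\mu$ and $h=\theta-\bar\theta$. Regularity and (9) give

$$
2J_q(\mu)\le2EK(h)\le(I+\tau/2)Eh^2+CE|h|^3.
$$

For the lower bound, choose $\psi$ attaining (8) to within $\tau/2$. Apply (7) with $\chi(\theta,x)=(\theta-\bar\theta)\psi(x-\bar\theta)$. If $h'$ is an independent copy of $h$, then

$$
\begin{aligned}
2J_q(\mu)&\ge2E\{h\psi(\xi+h)\}-2E\{e^{h'\psi(\xi+h)}-1\}\\
&\ge(I-\tau/2)Eh^2-CE|h|^3.
\end{aligned}
$$

The second line uses Taylor's formula, $Eh=0$ and $Eh^2\,E|h|\le E|h|^3$.

Finally, $|h|\le|\theta-c|+E|\theta-c|$ implies

$$
E|h|^3\le2\delta Eh^2+2(2B)^3\mu\{|\theta-c|>\delta\}.
$$

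Choose $\delta$ small. ∎

**Theorem 2** *Let $g$ be regular with Fisher information $I$, and let $\eta>0$.*

*(a) There is $C=C(g,B,\eta)$ such that every exogenous model satisfies*

$$
\Big|L_g^*(\mathcal M)-\frac{2G(I)}{I}\Big|\le\eta\,\frac{2G(I)}{I}+C\{1+Ek(f)\}\log T.
$$

*(b) Let $\tilde g$ be another regular density with the same Fisher information. For every filter $\hat f$ there is a filter $\tilde f$ such that, simultaneously for all $f\in[-B,B]^T$,*

$$
L_{\tilde g}(\tilde f,f)\le(1+\eta)L_g(\hat f,f)+C\{1+k(f)\}\log T,
$$

*where $C=C(g,\tilde g,B,\eta)$.*

**Proof.** Fix $\tau\in(0,I/2)$. Gaussian noise of variance $1/s$ corresponds to log-normal innovations, which are regular with information $s$. Write $J_s$ for its version of $J_q$. Choose $\delta$ so that Lemma 4 holds for $q$ and for $s=I\pm2\tau$. Then, with $\alpha=\mu\{|\theta-c|>\delta\}$,

$$
J_{I-2\tau}(\mu)-C\alpha\le J_q(\mu)\le J_{I+2\tau}(\mu)+C\alpha. \tag{12}
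$$

We next construct a preliminary filter. Since $K$ is finite, all shifts of $q$ have the same null sets. Thus $\log|\varepsilon_t|$ has a strictly increasing distribution function. By Hoeffding's inequality, the median of $\ell=\lceil C_1\log T\rceil$ log-innovations is within $\delta/2$ of the population median with probability at least $1-1/T$, if $C_1$ is large.

For $t>\ell$, let $c_t$ be the median of $Y_{t-\ell},\dots,Y_{t-1}$ minus the population median, clipped to $[-B,B]$. Put $c_t=0$ otherwise. We may assume $\ell(\log T)^{-2}\le\delta/2$, since bounded $T$ is covered by enlarging $C$. Each abrupt move affects at most $\ell$ windows, so

$$
S:=\sum_tP(|f_t-c_t|>\delta)\le\ell\{1+Ek(f)\}+1.
$$

Apply Lemma 4 to the conditional laws $\mu_t$, with $c=c_t$. The chain rule gives

$$
|2\,\mathrm{MI}(f;R)-IL_g^*(\mathcal M)|\le\tau L_g^*(\mathcal M)+CS. \tag{13}
$$

Now let $Z=f+s^{-1/2}\zeta$, with $\zeta$ independent of everything else. Replace the observations one at a time. Let $\nu_t$ be the conditional law of $f_t$ given

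$$
(R_1,\dots,R_{t-1},Z_{t+1},\dots,Z_T).
$$

By exogeneity, $\varepsilon_t$ and $\zeta_t$ are independent of $f$ and these observations. The chain rule and telescoping yield

$$
\mathrm{MI}(f;R)-G(s)=\sum_tE\{J_q(\nu_t)-J_s(\nu_t)\}.
$$

The value $c_t$ is a function of the conditioning variables. Hence (12) gives

$$
G(I-2\tau)-CS\le\mathrm{MI}(f;R)\le G(I+2\tau)+CS.
$$

By concavity,

$$
|\mathrm{MI}(f;R)-G(I)|\le(2\tau/I)G(I)+CS.
$$

Together with (13), this proves (a) when $\tau$ is small.

For (b), apply (a) to both densities with a smaller $\eta$. Every prior $\Pi$ on paths then satisfies

$$
L_{\tilde g}^*(\Pi)\le\int\big[(1+\eta)L_g(\hat f,f)+C\{1+k(f)\}\log T\big]\,\Pi(df).
$$

Use (3) for $\tilde g$, taking $r$ to be the integrand. Enlarging $C$ allows for an infimum that is not attained. ∎

In particular, one density in (b) may represent Gaussian noise of variance $1/I$. Upper and lower bounds for Gaussian filtering therefore transfer to regular innovations with the same leading constant, provided that the remainder is negligible.

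### 4.2. Exact constants for Sobolev balls

Expand a path in the discrete cosine basis:

$$
f_t=\theta_1+\sqrt2\sum_{j=2}^T\theta_j\cos\frac{\pi(j-1)(t-1/2)}{T}.
$$

For $\beta,Q>0$, define

$$
\Theta(\beta,Q)=\Big\{f\in[-B,B]^T:\ \sum_{j=1}^Tj^{2\beta}\theta_j^2\le Q\Big\}.
$$

**Theorem 3** *For fixed $B,\beta,Q>0$ and every regular $g$, as $T\to\infty$,*

$$
\frac1T\,L_g^*\big(\Theta(\beta,Q)\big)\sim
\{(2\beta+1)Q\}^{\frac1{2\beta+1}}\Big(\frac{2\beta}{TI}\Big)^{\frac{2\beta}{2\beta+1}}. \tag{14}
$$

*One sequence of filters, depending only on $B$ and $T$, has asymptotically this maximal error for every $\beta$, $Q$ and regular $g$.*

**Proof.** For $f\in\Theta(\beta,Q)$,

$$
\sum_{t=2}^T(f_t-f_{t-1})^2
=4T\sum_j\theta_j^2\sin^2\frac{\pi(j-1)}{2T}
\le\pi^2Q\,T^{1-2\min(\beta,1)}.
$$

The count $k(f)$ is at most $\log^4T$ times this quantity. Since $1-2\min(\beta,1)<1/(2\beta+1)$, the remainder in Theorem 2 is $o(T^{1/(2\beta+1)})$ uniformly over the class. By Theorem 2(a) and (3), it suffices to evaluate the supremum of $2G(I)/I$ over priors on $\Theta(\beta,Q)$.

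In the Gaussian experiment, the coefficients are observed with independent errors of variance $1/(TI)$. If $s_j=E\theta_j^2$, the Gaussian maximum entropy property gives

$$
G(I)\le\frac12\sum_j\log(1+TIs_j), \tag{15}
$$

with equality for independent centered normal coefficients. Under $\sum j^{2\beta}s_j\le Q$, the right side is maximized by

$$
TIs_j=\{(W/j)^{2\beta}-1\}_+,\qquad
\sum_{j\le W}(W^{2\beta}-j^{2\beta})=TIQ.
$$

Thus $W^{2\beta+1}\sim(2\beta+1)TIQ/(2\beta)$, and the maximum is

$$
\beta\sum_{j\le W}\log(W/j)\sim\beta W.
$$

Multiplication by $2/(TI)$ gives the upper bound in (14).

For the lower bound, compute $W$ and $s_j$ for some $Q_0<Q$, and take independent $\theta_j\sim N(0,s_j)$. The sum $\sum j^{2\beta}\theta_j^2$ has mean $Q_0$ and variance $O(1/W)$. Each $f_t$ is centered normal, with variance at most

$$
2\sum_js_j=O\Big(W^{-1}\sum_{j\le W}j^{-2\beta}\Big),
$$

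which decays as a power of $T$. Consequently, $\alpha=P\{f\notin\Theta(\beta,Q)\}$ tends to zero.

Let $G_{\rm in}$ and $G_{\rm out}$ be the values of $G(I)$ for this prior conditioned on the class and on its complement. The chain rule gives

$$
G(I)\le\log2+G_{\rm in}+\alpha G_{\rm out}.
$$

Conditioning on the complement multiplies second moments by at most $1/\alpha$. By (15),

$$
G_{\rm out}\le G(I)+\frac W2\log(1/\alpha).
$$

Hence $\alpha G_{\rm out}=o(W)$ and $G_{\rm in}\ge(1-o(1))\beta W$. Letting $Q_0\uparrow Q$ proves (14).

Finally, apply Theorem 1 to the $T^4$ classes with $\beta',Q'\in\{1/T,2/T,\dots,T\}$. For large $T$, choose grid values $\beta'\le\beta$ and $Q'\ge Q$, each within $1/T$ of the true value. Then

$$
\Theta(\beta,Q)\subset\Theta(\beta',Q')\subset\Theta(\beta,Q'T^{2/T}).
$$

The three ideal errors are asymptotically equal by (14), and $\log(NT)=5\log T$ is negligible. Letting $\eta\downarrow0$ completes the proof. ∎

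The right side of (14) is $(2\beta+2)^{2\beta/(2\beta+1)}$ times Pinsker's bound [23] for estimating the path from the whole sample in Gaussian noise of variance $1/I$. On these classes, using only past returns costs this explicit factor. Not knowing the smoothness, the radius or the regular innovation density costs nothing more to first order.
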